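\documentclass[aps,pra,twocolumn]{revtex4}

\usepackage{amsmath,amsthm,amsfonts}

\newcommand{\ket}[1]{\left| #1 \right\rangle}
\newcommand{\bra}[1]{\left\langle #1 \right|}
\newcommand{\proj}[1]{| #1\rangle\!\langle #1 |}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Rbar}{\overline{R}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A short proof of the ``honest experimentalist'' theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Suppose that a reported quantum state is tested by measuring in an
orthonormal basis, and that the reward depends only on the probability
forecast for the observed outcome. Blume-Kohout and Hayden showed that,
in dimension three or more, such a test enforces honesty only if the
basis diagonalizes the report and the reward is logarithmic. We give a
short, self-contained proof that uses no derivatives. One maximization
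over a unitary orbit determines the basis, and one telescoping sum
determines the reward.
\end{abstract}

\maketitle

A laboratory announces that its apparatus prepares a certain density
operator. An outsider who doubts this can measure a sample and pay the
laboratory according to the result. Blume-Kohout and Hayden~\cite{BKH}
asked which arrangements of this kind make the true announcement the
most profitable one. Their main result (Theorem 2 of~\cite{BKH}) is
that, under natural restrictions, the outsider must measure in an
eigenbasis of the announced state and pay the logarithm of the observed
eigenvalue, up to scale and an additive constant. Their proof combines
Savage's convexity theorem, Schur's majorization theorem, Acz\'el's
characterization of the logarithmic score~\cite{Aczel80}, and a
second-order expansion along a curve of unitaries.

Here we prove the theorem from the definitions, including the part due
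to Acz\'el. We assume no regularity of the rewards. Nor do we assume
that they form a proper scoring rule for classical forecasts; this
comes out of the proof.

\textbf{Paying the Experimentalist: }
Alice prepares a state $\rho$ of an $n$-dimensional system and reports
a state $\sigma$. Bob measures in an orthonormal basis $B(\sigma)$,
which may depend on the report in any way. He numbers its vectors
$\ket{g_1},\dots,\ket{g_n}$, so that the true and forecast
probabilities of outcome $i$ are
\[
p_i=\bra{g_i}\rho\ket{g_i},\qquad s_i=\bra{g_i}\sigma\ket{g_i}.
\]
We call $s$ the \emph{forecast} of $\sigma$. On outcome $i$ Bob pays
$R_i(s_i)$. The functions $R_i$ are real-valued on $[0,1]$, except that
$R_i(0)=-\infty$ is allowed, with $0\cdot(-\infty)=0$. On average Alice
earns
\begin{equation}
\Rbar(\rho:\sigma)=\sum_i p_iR_i(s_i).
\end{equation}
The scheme is \emph{honest} if
\begin{equation}\label{eq:honest}
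\Rbar(\rho:\sigma)<\Rbar(\rho:\rho)\quad\text{for all }\sigma\neq\rho,
\end{equation}
however Bob numbers the basis belonging to each report. (If the $R_i$
are all the same function, the numbering plays no role.)

\textbf{The logarithmic scheme is honest}: If $B(\sigma)$ diagonalizes
$\sigma$ and $R_i(x)=C+D\ln x$ with $D>0$, then
\[
\Rbar(\rho:\rho)-\Rbar(\rho:\sigma)=D\,\Tr\rho(\ln\rho-\ln\sigma).
\]
The trace is the relative entropy, which is positive for
$\sigma\neq\rho$ by Klein's inequality~\cite{OhyaPetz}. This is the
scheme of~\cite{BKH}. It remains honest if $R_i(1)$ is raised above
$C$, since only pure reports are affected and a false pure report still
earns $-\infty$. At the single point $x=1$, therefore, a uniqueness
theorem can assert only an inequality.

\textbf{Reading the hypothesis}: Condition~(\ref{eq:honest}) makes two
points in the statement of~\cite{BKH} precise. First, the right side is
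printed there as $\sum_ip_iR_i(p_i)$. It must be evaluated in the basis
$B(\rho)$, as it is in the proofs there. Otherwise every $\rho$ with
$p=s$ would give equality, and no scheme would qualify.

Second, the numbering cannot be left for Bob to exploit. Suppose that
he orders an eigenbasis by decreasing eigenvalue, pays $\ln s_i$, and
adds a dollar on outcome 1. The expected bonus $\bra{g_1}\rho\ket{g_1}$
is largest for a true report. So (\ref{eq:honest}) holds for this one
numbering, although $R_1\neq R_2$. The original proof tacitly excludes
this example: its majorization step takes $\sum_is_iR_i(s_i)$ to be
symmetric in $s$, and its appendix attaches labels to eigenvalues at
will.

\textbf{Honesty fixes the measurement}: Take an honest scheme, and for
now number each $B(\sigma)$ so as to maximize the \emph{value}
\[
G(\sigma)=\Rbar(\sigma:\sigma)=\sum_is_iR_i(s_i).
\]
Then $G(\sigma)$ depends only on the unordered forecast of $\sigma$.

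On the invertible states, $G(\rho)=\max_\sigma\Rbar(\rho:\sigma)$ is a
maximum of affine functions. It is thus a finite convex function on a
relatively open convex set, and so is continuous there. Also, if
$\rho\neq\sigma$ have the same diagonal in $B(\sigma)$, then
\begin{equation}\label{eq:same}
G(\rho)>\Rbar(\rho:\sigma)=G(\sigma).
\end{equation}

\begin{lemma}\label{lem:basis}
In an honest scheme, $B(\sigma)$ diagonalizes $\sigma$ for every
invertible state $\sigma$.
\end{lemma}

\textbf{Proof}: Let $\tau=\sum_is_i\proj{g_i}$ be the diagonal part of
$\sigma$. It is invertible, so $G$ attains a maximum on the compact set
of unitary conjugates of $\tau$, say at $\omega$.

For $\ket{f}\in B(\omega)$, conjugating $\omega$ by the reflection
$I-2\proj{f}$ preserves its diagonal in $B(\omega)$ and cannot increase
$G$. By (\ref{eq:same}), it leaves $\omega$ unchanged. Hence $\omega$
is diagonal in $B(\omega)$. Its forecast is therefore its spectrum,
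which is $s$ up to order. So $G(\sigma)=G(\omega)\geq G(\tau)$, and
(\ref{eq:same}) forces $\sigma=\tau$. \qed

\textbf{Honesty fixes the reward}: The next lemma is Acz\'el's theorem.
We prove it by summing finite differences.

\begin{lemma}\label{lem:log}
Let $n\geq3$, and suppose that
\[
\sum_kp_kR_k(q_k)\leq\sum_kp_kR_k(p_k)
\]
for all probability vectors $p,q$ with $n$ positive entries. Then
$R_i(x)=C_i+D\ln x$ on $(0,1)$, for some constants $C_i$ and $D\geq0$.
\end{lemma}

\textbf{Proof}: Let $i\neq j$, let $x,y,h>0$ with $x+y+h<1$, and write
$\Delta_i(x)=R_i(x+h)-R_i(x)$. Take $(p_i,p_j)=(x+h,y)$ and
$(q_i,q_j)=(x,y+h)$, with $p$ and $q$ equal elsewhere. The hypothesis
becomes
\begin{equation}\label{eq:step}
\frac{\Delta_j(y)}{x+h}\leq\frac{\Delta_i(x)}{y}.
\end{equation}
Combining this with the same inequality for $(i,x)$ and $(j,y)$
exchanged gives $xy\,\Delta_i(x)\leq(x+h)(y+h)\,\Delta_i(x)$. Thus
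$\Delta_i(x)\geq0$, and each $R_i$ is nondecreasing on $(0,1)$.

Now let $0<a<b$ and $0<c<d$ with $b+d\leq1$. For a large integer $N$,
put $h=(d-c)/N$. Multiply (\ref{eq:step}) by $h$, and sum over
$y=c,c+h,\dots,d-h$ and over those $x=a,a+h,\dots$ with $x+h\leq b$.
The differences telescope, and since $R_i$ is nondecreasing,
\[
\big[R_j(d)-R_j(c)\big]\sum_x\frac{h}{x+h}
\leq\big[R_i(b)-R_i(a)\big]\sum_y\frac{h}{y}.
\]
As $N\to\infty$, these Riemann sums tend to $\ln(b/a)$ and $\ln(d/c)$.
Exchanging $(i,a,b)$ with $(j,c,d)$ reverses the resulting inequality,
so
\begin{equation}
\frac{R_i(b)-R_i(a)}{\ln b-\ln a}=\frac{R_j(d)-R_j(c)}{\ln d-\ln c}.
\end{equation}
Any two quotients of this form equal a common third: choose an index
$j$ that occurs in neither, and take $d$ small. So all of them equal
one constant $D\geq0$. \qed

The two lemmas give the result of Blume-Kohout and Hayden.

\begin{theorem}[The honest experimentalist]\label{thm:main}
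Let $n\geq3$. A scheme is honest if and only if $B(\sigma)$
diagonalizes $\sigma$ for every state $\sigma$, and there are constants
$C$ and $D>0$ such that, for all $i$,
\[
R_i(x)=C+D\ln x\quad(0\leq x<1),\qquad R_i(1)\geq C.
\]
\end{theorem}

\textbf{Proof}: We have seen that these schemes are honest. Conversely,
take an honest scheme, positive probability vectors $p\neq q$, and a
permutation $\pi$. Let $\sigma$ have eigenvalues $q$. By
Lemma~\ref{lem:basis}, $\sigma=\sum_kq_k\proj{f_k}$ with
$\{\ket{f_k}\}=B(\sigma)$. Put $\rho=\sum_kp_k\proj{f_k}$. For the
report $\sigma$, give $\ket{f_k}$ the label $\pi(k)$. For the report
$\rho$, use Lemma~\ref{lem:basis} again to number $B(\rho)$ so that the
forecast is $p$. Then (\ref{eq:honest}) reads
\begin{equation}\label{eq:classical}
\sum_kp_kR_{\pi(k)}(q_k)<\sum_kp_kR_k(p_k).
\end{equation}

With $\pi$ the identity, Lemma~\ref{lem:log} gives $R_i(x)=C_i+D\ln x$
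on $(0,1)$, and strictness gives $D>0$. With $\pi$ the transposition of
$i$ and $j$, letting $q\to p$ gives $(C_i-C_j)(p_i-p_j)\geq0$. Since
$p_i-p_j$ can have either sign, $C_i=C_j$. Only singular states and the
endpoints $x=0,1$ remain, and these are checked in
Appendix~\ref{app:zero}. \qed

One may prefer to keep a single numbering and to grant, as the proof
in~\cite{BKH} does, that the $R_i$ form a strictly proper classical
scoring rule with symmetric value. The argument is then shorter still.
The proof of Lemma~\ref{lem:basis} goes through unchanged,
Lemma~\ref{lem:log} applies directly, and the symmetry of
$\sum_is_iC_i$ makes the $C_i$ equal.

\textbf{An Experimentalist in Doubt: }
The consequence for state estimation follows just as in~\cite{BKH}. If
Alice's belief about $\rho$ has mean $\overline{\rho}$, then by
linearity she expects $\Rbar(\overline{\rho}:\sigma)$ for reporting
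$\sigma$. Under an honest scheme her unique best report is
$\overline{\rho}$. After she has taken data, this is the Bayesian
posterior mean.

The classical problem of keeping an expert honest has a long history;
see~\cite{Fischer,AczelOstrowski,Aczel80,McCutcheon} and Sec.~2.3
of~\cite{FuchsThesis}. Inequality~(\ref{eq:step}) and the monotonicity
drawn from it are the standard first steps. The usual continuation
shows that the rewards are differentiable, by Lebesgue's theorem on
monotone functions or by Dini derivatives, and then solves a
differential equation. The double sum in Lemma~\ref{lem:log} replaces
both steps.

The quantum problem also appears in a draft by Fuchs and Hayden,
reproduced in~\cite{FuchsBlock}. Frongillo~\cite{Frongillo} later
characterized general truthful quantum scores by convex functions (see
also~\cite{AlMasri}). He studied spectral scores, for which the
eigenbasis measurement is part of the definition, and showed that
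eigenvectors can be elicited, which is what our one-dollar bonus does.
The comparison of $\sigma$ with its diagonal part is taken
from~\cite{BKH}. That a maximizer on a unitary orbit commutes with the
gradient, or with the subgradients of a convex function, is known in
optimization as a commutation principle~\cite{RSS,Gowda}. The
reflection step in Lemma~\ref{lem:basis} is an elementary form of that
idea. Its use here is to settle the measurement before anything is
known about the rewards.

\appendix

\section{Forecasts that contain a zero}\label{app:zero}

We know that $R_i(x)=C+D\ln x$ on $(0,1)$, with $D>0$. Let $\sigma$ be
any state, with forecast $s$ and diagonal part $\tau$. If some $s_i=1$,
then $\sigma=\proj{g_i}$ is diagonal. Otherwise let
$B(\tau)=\{\ket{e_k}\}$. The forecast of $\tau$ is
$r_k=\sum_j|\langle e_k|g_j\rangle|^2s_j<1$. The weights sum to one
over either index, so convexity of $x\ln x$ gives
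\[
G(\tau)=C+D\sum_kr_k\ln r_k\leq C+D\sum_js_j\ln s_j=G(\sigma).
\]
By (\ref{eq:same}), $\sigma=\tau$. Thus every state is diagonal in its
own basis, and the derivation of (\ref{eq:classical}) applies to all
probability vectors $p\neq q$. We use it with $\pi$ the identity.

Let $q_i=0$ and $p_i=\epsilon\in(0,1)$, with $q_k=1/(n-1)$ and
$p_k=(1-\epsilon)q_k$ for $k\neq i$. Since $R_k(q_k)\geq R_k(p_k)$ for
$k\neq i$, we get $R_i(0)<C+D\ln\epsilon$. Letting $\epsilon\to0$ shows
that $R_i(0)=-\infty$. Finally, $p_i=1$ gives $R_i(1)>C+D\ln q_i$ for
every $q_i\in(0,1)$, so $R_i(1)\geq C$. \qed

\begin{thebibliography}{99}

\bibitem{BKH} R. Blume-Kohout and P. Hayden, \emph{Accurate quantum
state estimation via ``Keeping the experimentalist honest''},
arXiv:quant-ph/0603116 (2006).

\bibitem{Aczel80} J. Acz\'el, \emph{A mixed theory of information. V.
How to keep the (inset) expert honest}, J. Math. Anal. Appl.
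\textbf{75}, 447 (1980).

\bibitem{OhyaPetz} M. Ohya and D. Petz, \emph{Quantum Entropy and Its
Use} (Springer, Berlin, 1993).

\bibitem{Fischer} P. Fischer, \emph{On the inequality
$\sum p_if(p_i)\geq\sum p_if(q_i)$}, Metrika \textbf{18}, 199 (1972).

\bibitem{AczelOstrowski} J. Acz\'el and A. M. Ostrowski, \emph{On the
characterization of Shannon's entropy by Shannon's inequality},
J. Austral. Math. Soc. \textbf{16}, 368 (1973).

\bibitem{McCutcheon} R. G. McCutcheon, \emph{In favor of logarithmic
scoring}, Philos. Sci. \textbf{86}, 286 (2019).

\bibitem{FuchsThesis} C. A. Fuchs, \emph{Distinguishability and
Accessible Information in Quantum Theory}, Ph.D. thesis,
arXiv:quant-ph/9601020 (1996).

\bibitem{FuchsBlock} C. A. Fuchs, \emph{My Struggles with the Block
Universe}, arXiv:1405.2390 (2014).

\bibitem{Frongillo} R. Frongillo, \emph{Quantum information
elicitation}, arXiv:2203.07469 (2022).

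\bibitem{AlMasri} M. W. AlMasri, \emph{Quantum proper scoring rules:
convex duality, Bregman risk, and the coherence gap}, arXiv:2605.05268
(2026).

\bibitem{RSS} H. Ram\'{\i}rez, A. Seeger, and D. Sossa,
\emph{Commutation principle for variational problems on Euclidean
Jordan algebras}, SIAM J. Optim. \textbf{23}, 687 (2013).

\bibitem{Gowda} M. S. Gowda, \emph{Optimizing certain combinations of
spectral and linear/distance functions over spectral sets},
arXiv:1902.06640 (2019).

\end{thebibliography}

\end{document}
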